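# PLAUSIBLE OPTIMA WITH LOCAL CUTOFFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plausible optima screen unsimulated solutions by comparing a discrepancy with a cutoff that grows with the number $K$ of simulated solutions. We show that each candidate function can instead be given a cutoff determined by the number of directions in which it is locally constrained. For any function space and independent normal outputs with unknown, unequal variances, this preserves finite-sample confidence and never enlarges the subset. A one-sided refinement keeps the same confidence, and also lies within the original subset if the space is closed under adding constants. For a fixed experimental set, it has the best possible limiting power at regular boundary points. On nondegenerate Lipschitz problems in dimension at least two, the original method asymptotically needs order $K$ times as many replications to match it. For growing, nonadaptive experiments with Lipschitz functions on a cube and a known variance bound, a separate rule attains the minimax screening tolerance, including its constant.

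## 1 INTRODUCTION

A screening procedure discards feasible solutions of a simulation optimization problem while retaining the optimum with a prescribed probability. Classical procedures simulate every solution (Gupta 1965). Plumlee and Nelson (2018) showed that structural information, such as convexity or a Lipschitz bound, allows unsimulated solutions to be discarded too. Their Theorems 1–3 give finite-sample confidence for normal outputs, asymptotic confidence for outputs with finite variance, and consistency up to what the experimental set can reveal. Eckman et al. (2022) extended the method to other screening goals and to $\ell_1$ and $\ell_\infty$ discrepancies. Zhao et al. (2025) survey the area.

These guarantees come from covering all $K$ simulated means at once. The decision about a particular solution often depends on a single inequality among the means, yet its cutoff grows with $K$. This article removes that cost without strengthening the assumptions needed for confidence. For each of the three discrepancies we construct a subset with the following properties.

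- It has finite-sample confidence for normal outputs and asymptotic confidence for outputs with finite variance. The function space is arbitrary and need not be convex.
- If the space is closed under adding constants, it is contained in the published subset for every sample. This covers all three spaces of Plumlee and Nelson (2018).
- For normal outputs and a fixed experimental set, no procedure with finite-sample confidence has greater limiting power at a regular boundary point (Definition 4).

The main tool writes a Gaussian vector as a random point of a given closed set plus a conditionally Gaussian residual. The residual has no more dimensions than the set has constraints at that point.

Section 2 gives the setting and the closest statistical work. Section 3 defines the subsets, Section 4 illustrates them, and Section 5 proves the main results. Section 6 takes up a question of Plumlee and Nelson (2018) about growing experimental sets. Section 7 treats computation and Section 8 concludes.

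## 2 SETTING AND GOALS

The objective $\mu(\cdot)$ is defined on $\mathscr X\subseteq\mathbb R^d$ and belongs to a known space $\mathscr M$. Distinct solutions $x_1,\dots,x_K$, with $K\ge2$, are simulated independently. Solution $x_k$ receives $n_k\ge2$ independent replications with mean $\mu_k=\mu(x_k)$ and unknown variance $\sigma_k^2\in(0,\infty)$. The budget is $N=\sum_k n_k$. Except in Section 6, limits keep the experimental set and variances fixed, with $n_k/N\to\pi_k>0$.

Let $\hat\mu_k$ and $\hat\sigma_k^2$ be the sample means and variances. Put $s_k=\sigma_k/\sqrt{n_k}$ and $\hat s_k=\hat\sigma_k/\sqrt{n_k}$. Products and quotients of vectors are coordinatewise. Write

$$Z=(\hat\mu-\mu)/s,\qquad V=\operatorname{diag}(s_k/\hat s_k),\qquad (\hat\mu-\mu)/\hat s=VZ.$$

For normal outputs, $Z\sim\mathcal N(0,I)$ is independent of $V$, and the $V_k^2\sim(n_k-1)/\chi^2_{n_k-1}$ are independent. All cutoffs below are computed from this law, whatever the actual output distribution.

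Fix $0<\alpha<1/2$. Let $z_\gamma$ be the upper $\gamma$ quantile of the standard normal distribution $\Phi$. Let $t(\gamma)$ be the largest of the upper $\gamma$ Student quantiles with $n_k-1$ degrees of freedom.

**Definition 1** A random subset has *finite-sample confidence* if, for all $\mu(\cdot)\in\mathscr M$ and all variances, each minimizer $x^\star$ belongs to it with probability at least $1-\alpha$. It has *asymptotic confidence* if the lower limit of each such probability is at least $1-\alpha$.

We allow ties among minimizers. Let $\mathsf C(x)\subseteq\mathbb R^K$ be the closure of the set of vectors $(m(x_1),\dots,m(x_K))$, where $m(\cdot)\in\mathscr M$ is minimized at $x$. Fix $p\in\{1,2,\infty\}$ and define

$$D(m)=\|(m-\hat\mu)/\hat s\|_p,\qquad L(x)=\min_{m\in\mathsf C(x)}D(m),\qquad \mathscr S=\{x:L(x)\le\mathsf L\},$$

where $\mathsf L$ is the $1-\alpha$ quantile of $\|VZ\|_p$ and $\min\emptyset=\infty$. For $p=2$, this is the subset of Plumlee and Nelson (2018), written with square roots. The other two choices are those of Eckman et al. (2022). As $N\to\infty$, $\mathsf L$ tends to $c_p$, the $1-\alpha$ quantile of $\|Z\|_p$.

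The solutions that survive a noiseless experiment form $\mathscr S_o=\{x:\mu\in\mathsf C(x)\}$. Our goal is to discard the others as quickly as confidence permits.

**Remark 1** Critical values based on the rank of the active constraints are due to Al Mohamad et al. (2020) for polyhedral cones and Cox and Shi (2023) for polyhedra. Cox and Shi also give a refinement that approaches the optimal one-sided test when only one constraint matters. The finite-sample results of these papers need a quadratic discrepancy and a covariance known at least up to a scalar, so they do not cover the present setting. Eckman et al. (2020) study tight cutoffs when every solution is simulated. Our refinement spends a small error probability on a preliminary confidence region, an idea from Berger and Boos (1994) and Romano et al. (2014).

## 3 PLAUSIBLE OPTIMA WITH LOCAL CUTOFFS

We first need to count constraints in an arbitrary closed set $C\subseteq\mathbb R^K$.

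**Definition 2** A linear subspace $U$ is *free* at $m\in C$ if there is an open ball $O$ centered at $m$ with $((C\cap O)+U)\cap O\subseteq C$. Let $U(m)$ be the largest free subspace. The *local rank* is $r(m)=K-\dim U(m)$.

For a polyhedron, $r(m)$ is the rank of the constraints binding at $m$.

**Lemma 1** The subspace $U(m)$ exists. Moreover:

(i) $U(m')\supseteq U(m)$ for all $m'\in C$ near $m$.

(ii) For all small $v\in U(m)$, we have $m+v\in C$ and $U(m+v)=U(m)$.

*Proof.* Let $U_1$ and $U_2$ be free. Each $v\in U_1+U_2$ can be written as $v_1+v_2$, with $v_i\in U_i$ and $\|v_1\|_2$ at most a fixed multiple of $\|v\|_2$. Moving by $v_1$ and then by $v_2$ shows that $U_1+U_2$ is free in a smaller ball. Hence a largest free subspace exists. For (i), use a ball about $m'$ inside $O$. For (ii), translation by $v$ maps $C$ near $m$ onto $C$ near $m+v$. □

Let $\mathsf L_r(\gamma)$ be the smallest $\ell\ge0$ such that

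$$\mathbb P(\|VPZ\|_p>\ell)\le\gamma\quad\text{for every orthogonal projector $P$ of rank at most $r$.}$$

These cutoffs are nondecreasing in $r$ and involve no unknown parameters. With local ranks taken in $\mathsf C(x)$, our first subset is

$$\mathscr S_{\rm loc}(\gamma)=\{x: D(m)\le\mathsf L_{r(m)}(\gamma)\text{ for some }m\in\mathsf C(x)\}.$$

The subset $\mathscr S_{\rm loc}(\alpha)$ has no tuning parameter. It uses a two-sided cutoff, however, even where $\mathsf C(x)$ looks like a half-space. To correct this, set

$$\beta=\min\Big\{\frac\alpha N,\ \alpha-\sup_{\operatorname{rank}P\le K-1}\mathbb P(\|VPZ\|_p>\mathsf L)\Big\}.$$

Lemma 3 shows that $\beta>0$. Let $A$ be the $1-\beta/2$ quantile of $\|VZ\|_2$. Let $B$ be the smallest number at least 2 for which $\mathbb P(B^{-1}\le V_k^2\le B\text{ for all }k)\ge1-\beta/2$. Put

$$\delta=N^{-1/4},\qquad \theta=t(\alpha-\beta)+B\delta,\qquad \kappa=\max\{1,K^{1/p-1/2}\}.$$

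Write $|v|_{\hat s}=\|v/\hat s\|_2$, with inner product $\langle\cdot,\cdot\rangle_{\hat s}$. Let $\Delta(x)=\min_{m\in\mathsf C(x)}|m-\hat\mu|_{\hat s}$, so that $L(x)\le\kappa\Delta(x)$.

**Definition 3** A solution $x$ is *flat* if there is a vector $u$ with $|u|_{\hat s}=1$ such that $m+\delta u+w\in\mathsf C(x)$ whenever

$$m\in\mathsf C(x),\qquad |m-\hat\mu|_{\hat s}<A,\qquad |w|_{\hat s}\le AB,\qquad \langle w,u\rangle_{\hat s}\ge0.$$

The refined subset is

$$\mathscr S^\ast=\{x:\Delta(x)\le\theta\}\ \cup\ \{x\in\mathscr S_{\rm loc}(\alpha-\beta):x\text{ is not flat}\},\tag{1}$$

provided $\kappa\theta\le\mathsf L$. If this nonrandom condition fails, we set $\mathscr S^\ast=\mathscr S_{\rm loc}(\alpha)$.

## 4 ILLUSTRATION

Let $\mathscr M_L$ be the space of $c$-Lipschitz functions for the Euclidean norm. Eliminating the value at $x$ from Theorem 5 of Plumlee and Nelson (2018) gives

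$$\mathsf C(x)=\{m: m_k-m_j\le c\min(\|x_k-x_j\|,\|x_k-x\|)\text{ for all }k\ne j\}.\tag{2}$$

Suppose $x_1$ is clearly the best simulated solution, and all constraints except $m_2-m_1\le c\|x_2-x\|$ have large slack. In large samples each method discards $x$ when

$$\hat\mu_2-\hat\mu_1-c\|x_2-x\|>\zeta\,(\hat s_1^2+\hat s_2^2)^{1/2}.$$

For $\alpha=0.05$ and equal standard errors, the limiting multipliers $\zeta$ are as follows.

| | $\mathscr S$, $p=2$ | $\mathscr S$, $p=\infty$ | $\mathscr S_{\rm loc}(\alpha)$, $p=2$ | $\mathscr S^\ast$ |
|---|---|---|---|---|
| $K=25$ | 6.14 | 4.36 | 1.96 | 1.64 |
| $K=100$ | 11.15 | 4.91 | 1.96 | 1.64 |

The last column is the multiplier of an analyst who is told in advance which inequality to test.

## 5 CONFIDENCE AND EFFICIENCY

We use the inequality of Anderson (1955). If $G$ is a centered Gaussian vector and $Q$ is a closed symmetric convex set, then $\mathbb P(G+v\in Q)\le\mathbb P(G\in Q)$ for every $v$. In particular, increasing the covariance of $G$ in the semidefinite order cannot increase $\mathbb P(G\in Q)$.

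### 5.1 Local Cutoffs

**Theorem 1** For any $\mathscr M$, the inclusion $\mathscr S_{\rm loc}(\alpha)\subseteq\mathscr S$ holds for every sample. The subset $\mathscr S_{\rm loc}(\alpha)$ has finite-sample confidence for normal outputs and asymptotic confidence for outputs with finite positive variances.

The proof rests on the next lemma. Its construction adapts the edge walk of Lovett and Meka (2015), which moves inside a polytope and stays on each face that it meets.

**Lemma 2** Let $C\subseteq\mathbb R^K$ be closed and $m^0\in C$. There are random vectors $X\in C$ and $R$, and a $\sigma$-field $\mathcal G$ for which $X$ is measurable, with two properties. First, $X+R\sim\mathcal N(m^0,I)$. Second, given $\mathcal G$, the vector $R$ is centered Gaussian with covariance at most the orthogonal projector onto $U(X)^\perp$.

*Proof.* Let $W$ and $W'$ be independent standard Brownian motions in $\mathbb R^K$. We build a process $X_t$ in stages, starting from $X_0=m^0$.

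Suppose a stage begins at time $\tau$ at a point $m\in C$, and let $\Pi$ project onto $U(m)$. By Lemma 1(ii), the set

$$F=\{m'\in C\cap(m+U(m)):U(m')=U(m)\}$$

is relatively open in $m+U(m)$. Set $X_t=m+\Pi(W_t-W_\tau)$ until this process leaves $F$.

An exit point $m'$ is a limit of points of $F$. It therefore lies in $C$, and $U(m')\subseteq U(m)$ by Lemma 1(i). The inclusion is strict because $m'\notin F$. The exit time is thus the hitting time of $\{y\in C:r(y)>r(m)\}$. This set is closed by Lemma 1(i), so the exit time is a stopping time. The next stage begins at $m'$.

There are at most $K+1$ stages. We obtain a continuous process in $C$ with $dX_t=\Pi_t\,dW_t$, where $\Pi_t$ projects onto $U(X_t)$ and these subspaces decrease with $t$. Define

$$R_t=\int_0^t(I-\Pi_v)\,dW'_v.$$

The continuous martingale $X_t+R_t-m^0$ has quadratic covariation $tI$. By Lévy's characterization it is a standard Brownian motion.

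Take $X=X_1$, $R=R_1$ and $\mathcal G=\sigma(W)$. Given $\mathcal G$, the integrand defining $R$ is deterministic. So $R$ is centered Gaussian with covariance $\int_0^1(I-\Pi_v)\,dv\preceq I-\Pi_1$. □

*Proof of Theorem 1.* Anderson's inequality, applied given $V$, shows that $\mathsf L_K(\alpha)=\mathsf L$. This proves the inclusion.

Suppose the outputs are normal. Apply Lemma 2 to $C=\mathsf C(x^\star)/s$ and $m^0=\mu/s$; rescaling does not change local ranks. Since $\hat\mu$ and $V$ are independent, we may represent $\hat\mu$ as $s(X+R)$, with $V$ independent of the whole construction. The point $m=sX$ lies in $\mathsf C(x^\star)$ and has $D(m)=\|VR\|_p$.

Let $P_X$ project onto $U(X)^\perp$, and let $Z'$ be an independent standard normal vector. Apply Anderson's inequality given $\mathcal G$ and $V$, and then average over $V$:

$$\mathbb P\big(D(m)\le\mathsf L_{r(m)}(\alpha)\mid\mathcal G\big)\ge\mathbb P\big(\|VP_XZ'\|_p\le\mathsf L_{r(m)}(\alpha)\mid\mathcal G\big)\ge1-\alpha.$$

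The last step holds because, given $\mathcal G$, the projector $P_X$ is fixed and has rank $r(m)$. This proves finite-sample confidence.

For general outputs, let $P_N$ project onto $(U(\mu)/s)^\perp$, and take $m=\mu+s\,(I-P_N)Z$. Then $m-\mu$ lies in $U(\mu)$ and tends to zero in probability. By Lemma 1(ii), $m\in\mathsf C(x^\star)$ and $r(m)=r(\mu)$ with probability tending to one. Also $D(m)=\|VP_NZ\|_p$, which vanishes if $r(\mu)=0$.

If $r(\mu)>0$, then $P_N$ converges to a nonzero projector. The central limit theorem gives $D(m)$ the same continuous limiting law as it has for normal outputs. The two distribution functions therefore differ uniformly by $o(1)$, and $\mathbb P(D(m)\le\mathsf L_{r(\mu)}(\alpha))\ge1-\alpha-o(1)$. □

### 5.2 The One-Sided Refinement

**Theorem 2** For any $\mathscr M$, the subset $\mathscr S^\ast$ has finite-sample confidence for normal outputs. For outputs with finite positive variances it has asymptotic confidence, and $\mathbb P(x\in\mathscr S^\ast)\to0$ for each $x\notin\mathscr S_o$. If $\mathscr M$ is closed under adding constants, then $\mathscr S^\ast\subseteq\mathscr S$ for every sample.

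We need two lemmas. The second is a classical Behrens–Fisher bound (Mickey and Brown 1966).

**Lemma 3** We always have $\beta>0$. For all large $N$, we have $\beta=\alpha/N$, $B=2$ and $\kappa\theta\le\mathsf L$. Moreover $A\to\infty$, $A=O(\sqrt{\log N})$ and $\theta\to z_\alpha$.

*Proof.* For a unit vector $u$, let $P_u$ project onto $u^\perp$. For a positive diagonal matrix $v$ and $\ell>0$, put

$$f(v,u,\ell)=\mathbb P(\|vP_uZ\|_p\le\ell)-\mathbb P(\|vZ\|_p\le\ell).$$

Condition on $u^\top Z$ in the second probability. By Anderson's inequality the result is at most the first probability, which is positive. It is zero when $|u^\top Z|$ is large. Hence $f>0$. The function $f$ is continuous because neither norm has an atom at $\ell$.

By Anderson's inequality again, the second term in the definition of $\beta$ equals $\min_u\mathbb E f(V,u,\mathsf L)$. This is positive by compactness, and it converges to $\min_u f(I,u,c_p)>0$. The claims about $\beta$ and $t(\alpha-\beta)\to z_\alpha$ follow.

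The probability that some $V_k^2$ leaves $[1/2,2]$ is exponentially small in $N$. Together with the Gaussian tail bound, this gives the claims about $B$, $A$ and $\theta$.

Finally, $\|Z\|_p\ge|Z_1|$ and $\|Z\|_1\ge|\sum_kZ_k|$. Thus $c_p\ge\kappa z_{\alpha/2}>\kappa z_\alpha$. □

**Lemma 4** For normal outputs, a fixed $a\ne0$ and $\gamma<1/2$,

$$\mathbb P\big(a^\top(\hat\mu-\mu)>t(\gamma)\|a\hat s\|_2\big)\le\gamma.$$

*Proof.* Put $w_k=a_k^2s_k^2/\|as\|_2^2$. The probability equals $\mathbb E\,\Phi\big(-t(\gamma)(\sum_kw_kV_k^{-2})^{1/2}\big)$. Since $y\mapsto\Phi(-t(\gamma)\sqrt y)$ is convex, this is at most $\sum_kw_k\mathbb E\,\Phi(-t(\gamma)/V_k)\le\gamma$. □

*Proof of Theorem 2.* By Theorem 1 and Lemma 3, we may assume that (1) applies. Let $G$ be the set of values of $(\hat\mu,\hat s)$ satisfying

$$|\hat\mu-\mu|_{\hat s}<A,\qquad B^{-1}\le s_k^2/\hat s_k^2\le B\ \text{ for all }k.$$

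For normal outputs, $\mathbb P(G)\ge1-\beta$. We distinguish two cases. Which one holds depends on the true parameters and not on the data.

*Case 1: no value in $G$ makes $x^\star$ flat.* Theorem 1 at level $\alpha-\beta$ gives

$$\mathbb P(x^\star\notin\mathscr S^\ast)\le\mathbb P(x^\star\notin\mathscr S_{\rm loc}(\alpha-\beta))+\mathbb P(G^c)\le\alpha.\tag{3}$$

*Case 2: some value $(\mu',s')\in G$ makes $x^\star$ flat, with direction $u'$.* Fix this value, and let $H=\{w:\langle w,u'\rangle_{s'}\ge0\}$. We can write $H=\{w:a^\top w\le0\}$ for a nonrandom $a\neq0$. Taking $m=\mu$ in Definition 3 gives

$$\mu+\delta u'+w\in\mathsf C(x^\star)\quad\text{for all }w\in H\text{ with }|w|_{s'}\le AB.$$

Now take any $(\hat\mu,\hat s)\in G$. The norms $|\cdot|_{\hat s}$ and $|\cdot|_{s'}$ differ by a factor of at most $B$. Let $w$ be the projection of $\hat\mu-\mu$ onto $H$ in the norm $|\cdot|_{\hat s}$. Then $|w|_{\hat s}<A$, so $|w|_{s'}\le AB$. Consequently

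$$\Delta(x^\star)\le|\hat\mu-\mu-w|_{\hat s}+\delta|u'|_{\hat s}\le T_++B\delta,\qquad T=\frac{a^\top(\hat\mu-\mu)}{\|a\hat s\|_2}.$$

By Lemma 4,

$$\mathbb P(x^\star\notin\mathscr S^\ast)\le\mathbb P(T>t(\alpha-\beta))+\mathbb P(G^c)\le\alpha.\tag{4}$$

This proves finite-sample confidence.

The first inequalities in (3) and (4) do not use normality. For general outputs, $\mathbb P(G)\to1$ because $A\to\infty$ and $B\ge2$. In (3), use $\mathscr S_{\rm loc}(\alpha-\beta)\supseteq\mathscr S_{\rm loc}(\alpha)$ and Theorem 1. In (4), $T=e_N^\top Z/\|V^{-1}e_N\|_2$ for nonrandom unit vectors $e_N$. Passing to subsequences on which $e_N$ converges shows that $T$ is asymptotically standard normal. Both bounds therefore have upper limit at most $\alpha$.

On $\mathscr S^\ast$ we have $L(x)\le\mathsf L_K(\alpha/2)$, which is bounded in $N$. For $x\notin\mathscr S_o$, the vector $\mu$ is at a positive distance from $\mathsf C(x)$, so $L(x)\to\infty$ in probability. Hence $\mathbb P(x\in\mathscr S^\ast)\to0$.

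Finally, suppose $\mathscr M$ is closed under adding constants. Then the span of $(1,\dots,1)$ is free everywhere, and $r(m)\le K-1$. The choice of $\beta$ gives $\mathsf L_{K-1}(\alpha-\beta)\le\mathsf L$, so the second set in (1) lies in $\mathscr S$. So does the first, because there $L(x)\le\kappa\theta\le\mathsf L$. □

### 5.3 Efficiency

A solution is hard to screen when $\mu$ lies within a few standard errors of $\mathsf C(x)$. We compare procedures on this scale.

**Definition 4** A point $m$ of a closed set $C$ is *$\rho$-regular* with unit normal $a$ if two conditions hold. The closed Euclidean ball of radius $\rho$ about $m-\rho a$ lies in $C$, and the open ball of radius $\rho$ about $m+\rho a$ misses $C$.

For a polyhedron with nonempty interior, every point in the relative interior of a facet is regular for some $\rho>0$. For a closed convex set with nonempty interior, almost every boundary point is (McMullen 1974).

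**Theorem 3** Let $\mathscr M$ be arbitrary, let the outputs be normal, and fix $\rho>0$. For each $N$, let $x^N$ be a solution and let $m^N$ be a $\rho$-regular point of $\mathsf C(x^N)$ with normal $a^N$. Suppose the true mean vector $\mu^N$ satisfies

$$\|\mu^N-m^N\|_2=O(N^{-1/2}),\qquad \frac{(a^N)^\top(\mu^N-m^N)}{\|a^Ns\|_2}\to h\ge0.$$

Then the following hold.

(a) $\mathbb P(x^N\in\mathscr S^\ast)\to\Phi(z_\alpha-h)$.

(b) Any subsets $\mathsf S_N$ with finite-sample confidence satisfy $\liminf\mathbb P(x^N\in\mathsf S_N)\ge\Phi(z_\alpha-h)$.

(c) If $a^Ns/\|a^Ns\|_2\to e$ and $1/p+1/q=1$, then $\mathbb P(x^N\in\mathscr S)\to\Phi(c_p\|e\|_q-h)$.

*Proof of Theorem 3.* Use the coordinates $y=(m-m^N)/\hat s$. Let $\hat C$ and $\hat y$ be the images of $\mathsf C(x^N)$ and $\hat\mu$. Put

$$\hat e=\frac{a^N\hat s}{\|a^N\hat s\|_2},\qquad \lambda=\frac{\max_k\hat s_k^2}{2\rho\min_k\hat s_k}=O_P(N^{-1/2}).$$

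The two balls in Definition 4 give

$$\hat e^\top y\le-\lambda\|y\|_2^2\ \Longrightarrow\ y\in\hat C\ \Longrightarrow\ \hat e^\top y\le\lambda\|y\|_2^2.\tag{5}$$

Also $\hat y=O_P(1)$, and $\xi=\hat e^\top\hat y$ converges in law to $\mathcal N(h,1)$.

Both $\hat C$ and the half-space $\{\hat e^\top y\le0\}$ contain the origin, so their points nearest to $\hat y$ are $O_P(1)$. By (5), a shift of size $O_P(\lambda)$ along $-\hat e$ moves either nearest point into the other set. Therefore

$$L(x^N)=\xi_+/\|\hat e\|_q+o_P(1),\qquad \Delta(x^N)=\xi_++o_P(1).\tag{6}$$

The first relation proves (c).

For (a), we show that $x^N$ is flat in the direction $-\hat e$ with probability tending to one. By Lemma 3 we may assume that $B=2$ and $\|\hat y\|_2+\delta\le A$. Take $y\in\hat C$ with $\|y-\hat y\|_2<A$, and $w$ with $\|w\|_2\le2A$ and $\hat e^\top w\le0$. Both $y$ and $y'=y-\delta\hat e+w$ have norm at most $4A$.

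Since $\lambda A^2=O_P(N^{-1/2}\log N)$, the event $32\lambda A^2\le\delta$ has probability tending to one. On this event, (5) gives

$$\hat e^\top y'\le16\lambda A^2-\delta\le-\lambda\|y'\|_2^2,$$

so $y'\in\hat C$. This proves flatness. A flat solution is retained exactly when $\Delta\le\theta$, so (a) follows from (6) and $\theta\to z_\alpha$.

For (b), take any $m\in\mathsf C(x^N)$. Under mean vector $m$ and the same variances, $\mathsf S_N$ retains $x^N$ with probability at least $1-\alpha$. This includes limit points $m$, by continuity in total variation. The Neyman–Pearson lemma then gives, under $\mu^N$,

$$\mathbb P(x^N\in\mathsf S_N)\ge\Phi\big(z_\alpha-\|(\mu^N-m)/s\|_2\big).$$

The argument for (6), with $(\mu^N,s)$ in place of $(\hat\mu,\hat s)$, shows that the minimum of this norm over $m$ tends to $h$. □

For Lipschitz functions, Theorem 3 determines how fast the subset approaches $\mathscr S_o$ at a fixed objective. Define

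$$g(z)=\int_0^\infty\Phi(z-h)\,dh=z\Phi(z)+\Phi'(z).$$

**Corollary 1** Let $\mathscr X=[0,1]^d$ with $d\ge2$, let $\mathscr M=\mathscr M_L$, and let the outputs be normal. Suppose that $\mu_1<\mu_k$ for $k\ge2$ and that $|\mu_k-\mu_j|<c\|x_k-x_j\|$ for $k\ne j$.

For $k\ge2$, let $O_k$ be the open ball about $x_k$ of radius $\rho_k=(\mu_k-\mu_1)/c$. Let $\Gamma_k$ be the part of its boundary inside the open cube and outside the closures of the other balls, and let $|\Gamma_k|$ be its surface area. Put $\tau_k^2=\sigma_k^2/\pi_k+\sigma_1^2/\pi_1$. Then

$$\sqrt N\,\mathbb E\operatorname{vol}(\mathscr S^\ast\setminus\mathscr S_o)\to\frac1c\sum_{k=2}^K|\Gamma_k|\,\tau_k\,g(z_\alpha).\tag{7}$$

No jointly measurable subsets with finite-sample confidence have a smaller lower limit. For $\mathscr S$, the limit is (7) with $z_\alpha$ replaced in the $k$th term by $c_p\|(\sigma_k/\sqrt{\pi_k},\,\sigma_1/\sqrt{\pi_1})\|_q/\tau_k$.

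*Proof.* By (2), $\mathscr S_o=\mathscr X\setminus\bigcup_kO_k$. Assign each $x\in\mathscr X\setminus\mathscr S_o$ to the first $k\ge2$ maximizing $\rho_k-\|x-x_k\|$. On the $k$th part, write

$$x=x_k+\Big(\rho_k-\frac{h\tau_k}{c\sqrt N}\Big)\omega,\qquad h>0,\quad\|\omega\|=1.$$

Then $\sqrt N$ times the volume element is bounded by, and converges to, $c^{-1}\tau_k\rho_k^{d-1}\,dh\,d\omega$.

Fix $h$. For almost every $\omega$, the point $x_k+\rho_k\omega$ is outside the cube, inside another $O_j$, or on $\Gamma_k$. In the first two cases $x$ is eventually outside the $k$th part. In the third it is eventually inside, and all constraints in (2) but one have slack bounded away from zero at $\mu$. Thus $\mathsf C(x)$ agrees with $\{m_k-m_1\le c\|x_k-x\|\}$ on a fixed neighborhood of $\mu$. The vector $\mu$ violates this constraint by $h\tau_k/\sqrt N$, so Theorem 3 applies with this $h$.

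To dominate the integrand, note that $x\in\mathscr S$ implies

$$h\tau_k\le\sqrt N\sum_{j\in\{1,k\}}\big(|\hat\mu_j-\mu_j|+\mathsf L\hat s_j\big).$$

The right side has a bounded second moment. Hence $\mathbb P(x\in\mathscr S^\ast)\le\mathbb P(x\in\mathscr S)\le\min\{1,\text{const}/h^2\}$. Dominated convergence gives both limits, and Fatou's lemma gives the lower bound. □

For $p=2$, the original subset therefore needs asymptotically $(g(c_2)/g(z_\alpha))^2$ times the budget of $\mathscr S^\ast$ to reach the same excess volume. At $\alpha=0.05$ this is about 14 for $K=25$ and 45 for $K=100$. For $p=1,2,\infty$, the factor has order $K^2$, $K$ and $\log K$, respectively.

## 6 GROWING EXPERIMENTAL SETS

Plumlee and Nelson (2018, Remark 3) conjectured that their subset can be consistent when the experimental set grows. They pointed to the trade-off between solutions and replications as the central issue. For Lipschitz functions the conjecture holds, but the best rate requires a different rule.

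Let $\mathscr X=[0,1]^d$ with $d\ge1$, and let $\mathscr M=\mathscr M_L$. Outputs are normal with unknown variances bounded by a given $\bar\sigma^2$. A design fixes the solutions and at most $N$ replications in advance. Let $\mathcal R(\mathsf S,\varepsilon)$ be the supremum of $\mathbb P(x\in\mathsf S)$ over these models and all $x$ with $\mu(x)\ge\min\mu+\varepsilon$. With $v_d$ the volume of the unit ball, put

$$\varepsilon_N=\Big(\frac{d(d+1)\,\bar\sigma^2c^d\log N}{v_dN}\Big)^{1/(d+2)}.$$

**Theorem 4** In this setting, fix $0<\eta<1$.

(a) There are designs and subsets with finite-sample confidence for which $\mathcal R(\mathsf S_N,(1+\eta)\varepsilon_N)\to0$.

(b) For all designs and all subsets with finite-sample confidence, $\liminf\mathcal R(\mathsf S_N,(1-\eta)\varepsilon_N)\ge1-\alpha$.

(c) Let $p=2$. On regular grids with $K\to\infty$ and $n_k=n\to\infty$, we have $\mathcal R(\mathscr S,\varepsilon)\to0$ for each fixed $\varepsilon>0$. However, for all designs with $n_k\ge4$ and all positive $\varepsilon=o(N^{-2/(3d+4)})$, we have $\liminf\mathcal R(\mathscr S,\varepsilon)\ge(1-\alpha)/2$.

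Since $2/(3d+4)<1/(d+2)$, the original subset loses a power of $N$ on these designs. Parts (a) and (b) apply the kernel method for exact testing constants of Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). Zheng et al. (2026) obtain rates, up to logarithms, for a related sequential problem over Matérn classes.

*Proof of Theorem 4.* Write $b=\varepsilon_N/c$. Integration in polar coordinates gives

$$\frac N{\bar\sigma^2}\int_{\mathbb R^d}(\varepsilon_N-c\|x\|)_+^2\,dx=\frac{2d}{d+2}\log N.\tag{8}$$

(a) Simulate the centers of $K=J^d$ equal subcubes, where $J=\lceil b^{-1}\log N\rceil$. Use $2^dn$ replications within distance $2b$ of the boundary and $n$ elsewhere, with $n$ as large as the budget allows. Then $n\sim N/K$ exceeds a positive power of $N$, and $\log K\sim\frac d{d+2}\log N$. Hence $t(\alpha/(2K))\sim\sqrt{2\log K}$.

For a simulated solution $y$, let $\psi_k=(\varepsilon_N-c\|x_k-y\|)_+$, and let $w^y$ be the probability vector proportional to $n_k\psi_k$. For any $x$, let $v^x$ be uniform on the simulated solutions within distance $b'=b(\log N)^{-1/(2d)}$ of $x$. Retain $x$ when

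$$(v^x)^\top\hat\mu-cb'-t(\alpha/2)\|v^x\hat s\|_2\ \le\ \min_y\Big\{(w^y)^\top\hat\mu+t\big(\alpha/(2K)\big)\|w^y\hat s\|_2\Big\}.\tag{9}$$

By Lemma 4, the left side exceeds $\mu(x)$ with probability at most $\alpha/2$. By Lemma 4 and a union bound, the right side falls below $\min\mu$ with probability at most $\alpha/2$. This proves confidence.

The remaining estimates are uniform in the model and in $x$. Since $N(b')^d\varepsilon_N^2\asymp\sqrt{\log N}$, the left side of (9) is at least $\mu(x)-o_P(\varepsilon_N)$.

On the right, choose $y$ nearest to a minimizer, so that $\mu(y)=\min\mu+o(\varepsilon_N)$. Since $Jb\to\infty$, Riemann sums and (8) give

$$I:=\sum_kn_k\psi_k^2/\bar\sigma^2\ge(2-o(1))\log K.$$

This also holds for $y$ within $b$ of the boundary, where one orthant of the kernel lies in the cube and has $2^d$ times as many replications.

Put $\bar\psi=\sum_kw_k^y\psi_k\le\varepsilon_N$. The Lipschitz bound gives $(w^y)^\top\mu\le\mu(y)+\varepsilon_N-\bar\psi$, and direct calculation gives $\|w^ys\|_2\le\bar\psi/\sqrt I$. The ratio $\|w^y\hat s\|_2^2/\|w^ys\|_2^2$ has mean one and variance at most $2/(n-1)$. The right side of (9) is therefore at most

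$$\mu(y)+\varepsilon_N-\bar\psi+\bar\psi(1+o_P(1))=\min\mu+\varepsilon_N+o_P(\varepsilon_N).$$

This proves (a).

(b) Take all variances equal to $\bar\sigma^2$. Put $f_y(x)=-((1-\eta)\varepsilon_N-c\|x-y\|)_+$ and $I_y=\sum_kn_kf_y(x_k)^2/\bar\sigma^2$. By (8) and Markov's inequality,

$$I_y\le(1-\eta)^{d+1}\frac{2d}{d+2}\log N$$

on a subset of the cube of volume at least $\eta$. From this subset choose $Q\asymp b^{-d}$ points more than $2b$ from each other and from the origin. For large $N$, each has $I_y\le2(1-\eta)\log Q$.

Let $\Lambda_y$ be the likelihood ratio of $f_y$ to the zero function. Under the zero function these ratios are independent, have mean one, and satisfy

$$\mathbb E\Lambda_y^{1+\eta}=e^{\eta(1+\eta)I_y/2}\le Q^{\eta(1-\eta^2)}.$$

For independent centered variables, $\mathbb E|\sum_i X_i|^{1+\eta}\le2\sum_i\mathbb E|X_i|^{1+\eta}$ (von Bahr and Esseen 1965). Thus $\mathbb E|Q^{-1}\sum_y\Lambda_y-1|^{1+\eta}=O(Q^{-\eta^3})\to0$.

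The origin minimizes the zero function. Its average retention probability under the $f_y$ is therefore at least $1-\alpha-o(1)$. Its optimality gap under each $f_y$ is $(1-\eta)\varepsilon_N$, which proves (b).

(c) When $n_k\ge4$, we have $\mathbb EV_k^2\le3$, so $\mathsf L+\|VZ\|_2=O_P(\sqrt K)$. If $x\in\mathscr S$, some $m(\cdot)\in\mathscr M_L$ minimized at $x$ has $|m-\mu|_{\hat s}\le\mathsf L+\|VZ\|_2$. On the grid, the Cauchy–Schwarz inequality then gives $K^{-1}\sum_k|m_k-\mu_k|=O_P(n^{-1/2})$.

A gap of $\varepsilon$ forces $|m-\mu|\ge\varepsilon/2$ at $x$ or at a minimizer of $\mu$. Then $|m-\mu|\ge\varepsilon/4$ within distance $\varepsilon/(8c)$ of that point. This region contains a fraction of the grid bounded away from zero, and the first claim follows.

For the second claim, take variances $\bar\sigma^2$ and $\mu(\cdot)=(\varepsilon-c\|\cdot-x\|)_+$. For large $N$, the gap at $x$ is $\varepsilon$. If $Kv_d(\varepsilon/c)^d<1$, choose $x$ so that $\mu$ vanishes at every simulated solution. It is then retained with probability at least $1-\alpha$.

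Otherwise $K\ge\text{const}\cdot\varepsilon^{-d}$. Put $h_k=\mu_k/s_k$. Averaging over $x$ gives a choice with $\sum_kh_k^2=O(N\varepsilon^{d+2})=o(\sqrt K)$. Since $0\in\mathsf C(x)$,

$$L(x)^2\le\|VZ\|_2^2+\sum_kV_k^2h_k^2+2\sum_kV_k^2h_kZ_k.$$

The second term is $o_P(\sqrt K)$. Given $V$ and all the $|Z_k|$, the third is nonpositive with probability at least $1/2$.

The first term is a sum of $K$ independent squared Student variables. Each puts mass at most $0.7$ on any unit interval. By the Kolmogorov–Rogozin inequality (Rogozin 1961), such a sum puts mass $O(K^{-1/2})$ on any unit interval. The first two terms together are thus at most $\mathsf L^2$ with probability $1-\alpha-o(1)$, which completes the proof. □

## 7 COMPUTATIONAL METHODS

Enlarging a subset preserves confidence, so upper bounds may replace the cutoffs $\mathsf L_r(\gamma)$. For $p=2$ there are two explicit ones.

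**Theorem 5** Let $p=2$ and $r\ge1$, and let $V_{(1)}\ge\dots\ge V_{(K)}$ be the ordered $V_k$. Then $\mathsf L_r(\gamma)^2$ is at most the $1-\gamma$ quantile of $\sum_{j\le r}V_{(j)}^2Z_j^2$. If all $n_k\ge4$, it is also at most $\max_k\operatorname{CVaR}_\gamma(rF_{r,n_k-1})$, where $\operatorname{CVaR}_\gamma$ is the mean of the upper $\gamma$ tail.

*Proof of Theorem 5.* It suffices to consider $P$ of rank $r$. By Cauchy interlacing, the $j$th largest eigenvalue of $PV^2P$ is at most $V_{(j)}^2$. Conditioning on $V$ gives the first bound.

For the second, write $\|VPZ\|_2^2=\sum_ke_k^2V_k^2\|PZ\|_2^2$, where $e=PZ/\|PZ\|_2$. Given $e$, this is a convex combination of variables distributed as $rF_{r,n_k-1}$. The functional $\operatorname{CVaR}_\gamma$ is convex and dominates the $1-\gamma$ quantile, which gives the bound. □

The first bound equals the original cutoff at $r=K$ and can be evaluated by Monte Carlo. The second does not grow with $K$, even with four replications per solution.

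Suppose $\mathsf C(x)$ is given by linear inequalities, as in (2). A search over its faces can then be avoided:

1. Start with $r=K$.
2. Replace $r$ by the rank of the constraints whose hyperplanes meet $\{m:D(m)\le\mathsf L_r(\gamma)\}$. Repeat until $r$ stops decreasing.
3. Retain $x$ if $L(x)\le\mathsf L_r(\gamma)$.

If some $m\in\mathsf C(x)$ has $D(m)\le\mathsf L_{r(m)}(\gamma)$, its binding constraints keep $r\ge r(m)$ at every step. The output therefore contains $\mathscr S_{\rm loc}(\gamma)$.

For flatness, it suffices that all constraints but one hold at $\hat\mu$ with slack at least $A+AB+\delta$ estimated standard errors. Take $u$ to be the inward normal of the remaining constraint. Using these two checks in (1) gives a subset containing $\mathscr S^\ast$, and contained in $\mathscr S$ when $\mathscr M$ is closed under adding constants. This subset also attains (7), because the flatness check succeeds with probability tending to one near each point of $\Gamma_k$. For $p=2$, it needs only the original quadratic program and at most $K+1$ rank computations per solution.

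## 8 CONCLUDING REMARKS

The confidence of plausible optima does not require a cutoff calibrated to all $K$ means. The local rank suffices for every function space, and a one-sided refinement attains the best limiting power at regular boundary points.

For normal outputs, the confidence and inclusion statements hold at every sample size. The efficiency statements are asymptotic, and flatness may require a large budget when many constraints are nearly binding. We make no optimality claim at corners of $\mathsf C(x)$. It also remains open whether, for $p=2$, Theorem 1 holds with $\mathsf L_r(\alpha)^2$ replaced by the quantile of a sum of $r$ independent $F_{1,\min_k n_k-1}$ variables.
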